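\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathscr{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title{A Carleson criterion and a sharp logarithmic lower bound for linear-convex control with impulses at prescribed stopping times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}\quad Chen, Du, Huang and Wu derived a maximum principle for a scalar mean-field forward-backward system with jumps, in which impulses of square-integrable total variation act at an arbitrary given sequence of stopping times. For strictly increasing sequences, we prove that all problems in this class with affine dynamics, square-integrable data and convex costs that are strongly convex in the controls have an optimal control if and only if a Carleson condition holds. The condition is that the conditional expected number of remaining impulses has a finite least upper bound $K$. Its necessity comes from a lower bound valid for every such sequence: in a quadratic tracking problem, the worst-case second moment of the total variation of the optimal feedback, over targets of unit $L^2$ norm, is at least $(\frac12-o(1))\log K$. The constant $\frac12$ is optimal, and so is the order of the upper bound $K$. For the same tracking problem with $L^p$ targets, $p>2$, and with a Brownian target, we find the sharp moment condition on the number of impulses.

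\vspace{2mm}\noindent\textbf{Keywords.}\quad Impulse Control, Mean-field Control, Progressive Structure, Carleson Condition, Existence of Optimal Controls.

\section{Introduction}

The stochastic maximum principle describes an optimal control through adjoint equations. For systems with jumps it was studied by Tang and Li \cite{TL}; see Ma, Meng and Tang \cite{MMT} for a recent correction in the nonconvex case. Song, Tang and Wu \cite{STW} treated progressive controls, which can react to a jump when it occurs, and Wang, Si and Shi \cite{WSS} extended this to fully coupled systems. Such necessary conditions presuppose an optimal control. For linear-quadratic (LQ) mean-field problems with regular controls, existence follows from positivity of the weights; see Yong \cite{Yong} and Tang and Meng \cite{TM}.

In impulse control, the intervention times may be chosen by the controller, as in Cao and Yong \cite{CY}, or imposed from outside. Poisson intervention times were studied by Wang \cite{Wang} and by Noba and Yamazaki \cite{NY}. Wu and Zhang \cite{WZ} proved a maximum principle for forward-backward systems with impulses at given stopping times. Chen, Du, Huang and Wu \cite{CDHW} added mean-field terms and progressive jump controls, and obtained a principle with a continuous, a jump and an impulse part. They allow any given sequence $\tau_i\uparrow\infty$, and they call the impulses $\eta_i$ admissible when
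\begin{equation}\label{adm}
E\Big[\Big(\sum_i|\eta_i|\Big)^2\Big]<\infty .
\end{equation}
They also compute the optimal control of an LQ problem, with no further assumption on the $\tau_i$.

A quadratic cost penalizes $E\sum_i\eta_i^2$ rather than \eqref{adm}, and the number $n$ of impulses may be unbounded. We ask how far the solvability asserted in \cite{CDHW} can be extended. The answer depends on the constant
\[
K=\sup_{i\ge1}\big\|E\big[\#\{j\ge i:\tau_j\le T\}\,\big|\,\F_{\tau_i}\big]\big\|_\infty .
\]
Throughout, the states are scalar and the impulse times are strictly increasing. Existence refers to the class \eqref{adm} unless we say otherwise. Our results are the following.
\begin{itemize}
\item[(i)] Every problem of \cite{CDHW} with affine dynamics, square-integrable data and convex costs, strongly convex in the controls, has an optimal control if and only if $K<\infty$. If $K=\infty$, the tracking cost $E[(\xi-\sum_i\eta_i)^2+\sum_i\eta_i^2]$ already has no minimizer for a generic target $\xi\in L^2$ (Theorem \ref{thm:exist}).
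\item[(ii)] Let $\Gamma$ be the supremum of $E(\sum_i|\eta_i|)^2$ along the tracking feedback, over $E\xi^2\le1$. For every sequence of impulse times with $e\le K<\infty$,
\[
\tfrac12(\log K-\log\log K-1)\le\Gamma\le K
\]
(Theorem \ref{thm:lower}). The factor $\frac12$ and the order of the upper bound are both optimal (Propositions \ref{prop:det} and \ref{prop:alt}).
\item[(iii)] For tracking with $\xi\in L^p$, $p>2$, an optimal control exists if $E[n^{p/(p-2)}]<\infty$. For $\dd x=\dd B+\dd\eta$, $x_0=0$, with cost $E[x_T^2+\sum_i\eta_i^2]$, one exists if $E[n]<\infty$. In both cases, a bound on the tail of $n$ guarantees existence only if it implies the stated moment condition (Theorem \ref{thm:mom}).
\end{itemize}

The sufficiency in (i) is a short consequence of the martingale Carleson embedding theorem, which is classical; see \cite{Garsia,NTV}. To our knowledge the necessity, the logarithmic bound and the thresholds in (iii) are new. They do not follow from the converse of the embedding theorem. That converse produces some control with large variation, whereas we need an optimal one, and optimal controls can be exponentially better behaved.

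The closest result in spirit is that of Delbaen et al.\ \cite{DMSSS}, who relate the solvability of mean-variance hedging to BMO and reverse H\"older conditions. Our feedback formula is a version of a familiar one, in which the state moves toward a weighted conditional mean of the target; compare Schweizer \cite{Schweizer} and Bank and Vo\ss\ \cite{BV}. The integrability of absolutely continuous controls reaching a random target was studied by L\"u, Yong and Zhang \cite{LYZ}. Appendix B uses the good-$\lambda$ method of Burkholder and Gundy; see \cite{Burk}.

Section 2 collects preliminaries and Section 3 states the problems. Section 4 derives the feedback by variation. Section 5 proves the lower bound and the existence theorem. Section 6 gives two LQ examples and the moment thresholds.

\section{Preliminaries}

Fix $T>0$. Let $B$ be a one-dimensional Brownian motion, and let $N$ be an independent Poisson random measure on $(0,\infty)\times\cE$ with intensity $\dd t\,\lambda(\dd e)$, where $0<\lambda(\cE)<\infty$. Let $\{\F_t\}$ be their augmented natural filtration, and write $L^p=L^p(\F_T)$, with norm $\|\cdot\|_p$. As in \cite{CDHW}, define two measures on $\Omega\times[0,T]\times\cE$ by
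\[
\mu(A)=E\int_0^T\!\!\int_\cE\one_A\,N(\dd t,\dd e),\qquad \nu=\PP\times Leb\times\lambda .
\]
Integrals of progressive processes against the compensated measure $\tilde N$ are those of \cite{STW}.

A \emph{schedule} is a sequence of stopping times with $\tau_1>0$ and $\tau_i\uparrow\infty$, such that $\tau_i<\tau_{i+1}$ on $I_i:=\{\tau_i\le T\}$. Times after $T$ play no role, so we reset $\tau_i=T+i$ outside $I_i$. Each $\tau_i$ is then bounded, and the sequence is strictly increasing everywhere. Put
\[
E_i=E[\,\cdot\,|\F_{\tau_i}],\qquad n=\sum_{i\ge1}\one_{I_i},\qquad K=\sup_{i\ge1}\big\|E_i[(n-i+1)^+]\big\|_\infty .
\]
Thus $n<\infty$ a.s. We call $K\in[0,\infty]$ the \emph{Carleson constant} of the schedule.

An \emph{impulse control} is a sequence of real $\F_{\tau_i}$-measurable variables $\eta_i$ with $\eta_i=0$ outside $I_i$. We identify it with the process $\eta_t=\sum_{\tau_i\le t}\eta_i$ and write
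\[
S_i=\sum_{j\le i}\eta_j,\qquad V_i=\sum_{j\le i}|\eta_j|,\qquad S=\sum_{j\ge1}\eta_j,\qquad V=V(\eta)=\sum_{j\ge1}|\eta_j| .
\]
The next proposition is the dual form of the Carleson embedding theorem. We include its standard proof.

\begin{proposition}\label{prop:emb}
If $K<\infty$, then $E[V^2]\le4K\,E\sum_i\eta_i^2$ for every impulse control. Conversely, if $E[V^2]\le C\,E\sum_i\eta_i^2$ for every impulse control, then $K\le C$.
\end{proposition}
\begin{proof}
By monotone convergence we may assume that only finitely many $\eta_i$ are nonzero and that they are square integrable. Since $V^2\le2\sum_jV_j|\eta_j|$,
\[
E[V^2]\le2\Big(E\sum_j\eta_j^2\Big)^{1/2}\Big(E\sum_{j\le n}V_j^2\Big)^{1/2}.
\]
Moreover $E\sum_{j\le n}V_j^2=E\sum_i(V_i^2-V_{i-1}^2)(n-i+1)^+\le K\,E[V^2]$. This proves the first claim.

For the converse, take $A\in\F_{\tau_i}$ with $\PP(A)>0$. Let $\eta_j=\one_{A\cap I_j}$ for $i\le j\le m$, and $\eta_j=0$ otherwise. Then $\sum_j\eta_j^2=V$, so $E[V|A]^2\le E[V^2|A]\le C\,E[V|A]$. Hence $E[V|A]\le C$, and we let $m\to\infty$.
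\end{proof}

The lower bound requires coins that are tossed between two impulse times and say almost nothing about the future of the schedule. The following lemma, proved in Appendix A, supplies them.

\begin{lemma}\label{lem:coin}
Let $j\ge1$ and $\varepsilon>0$. Let $a$ be $\F_{\tau_j}$-measurable with $|a|\le1$, and let $W_1,W_2$ be bounded random variables. There is an $\F_{\tau_{j+1}}$-measurable variable $\chi$ with values in $\{-1,1\}$ such that
\[
\|E_j[W_l(\chi-a)]\|_2\le\varepsilon,\qquad l=1,2.
\]
\end{lemma}

\begin{remark}\label{rem:ex}
{\rm i)} The jump times of $N$ form a schedule with $K\le1+\lambda(\cE)T$. Hence every progressive $v$ satisfies
\begin{equation}\label{poisson}
E\Big[\Big(\int_0^T\!\!\int_\cE|v|\,N(\dd t,\dd e)\Big)^2\Big]\le4\big(1+\lambda(\cE)T\big)\int v^2\,\dd\mu .
\end{equation}
{\rm ii)} Natural schedules can have $K=\infty$. Let $X=e^B$, and allow an impulse whenever this price has moved by one unit: $\tau_0=0$ and $\tau_{i+1}=\inf\{t>\tau_i:|X_t-X_{\tau_i}|=1\}$. For each integer $j\ge2$ there is an $i$ such that $\{\tau_i\le T/2,\ X_{\tau_i}=j\}$ has positive probability. Reaching $2j$ from there takes at least $j$ more impulse times. Hence $K\ge j\,\PP(\max_{t\le T/2}B_t\ge\log2)$ for every $j$.
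\end{remark}

\section{Statement of the problem}

Write $\Lambda_t=(x_t,y_t,z_t)$ and $\Lambda_{t-}=(x_{t-},y_{t-},z_t)$, where $z$ is predictable. The system of \cite{CDHW} is
\begin{equation}\label{state}
\left\{\begin{aligned}
\dd x_t&=\int_\cE b\,\lambda(\dd e)\dd t+\int_\cE\sigma\,\lambda(\dd e)\dd B_t+\int_\cE\gamma\,N(\dd t,\dd e)+\int_\cE c\,\tilde N(\dd t,\dd e)+G_t\,\dd\eta_t,\\
\dd y_t&=-\int_\cE g\,\lambda(\dd e)\dd t+H_t\,\dd\eta_t+z_t\,\dd B_t+\int_\cE\vartheta_t(e)\tilde N(\dd t,\dd e),\\
x_0&\in\mathbb R,\qquad y_T=h(x_T,E[x_T]).
\end{aligned}\right.
\end{equation}
Here $b,\sigma,\gamma,c$ are evaluated at $(t,x_{t-},E[x_{t-}],u_{(t,e)},e)$, and $g$ at $(t,\Lambda_t,E[\Lambda_t],u_{(t,e)},e)$. The cost is
\begin{align*}
J(u,\eta)={}&\int l(t,\Lambda_t,E[\Lambda_t],u,e)\,\dd\nu+\int f(t,\Lambda_{t-},E[\Lambda_{t-}],u,e)\,\dd\mu\\
&+E\Big[\varphi(x_T,E[x_T])+\phi(y_0)+\sum_{i\le n}\psi(\tau_i,\eta_i)\Big].
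\end{align*}
Let $U\subset\mathbb R$ be nonempty, closed and convex. A pair $(u,\eta)$ is \emph{admissible} if $u$ is progressive and $U$-valued, $\eta$ is an impulse control, and
\[
[u,\eta]^2:=E\Big[\int_0^T\Big(\int_\cE|u|\,\lambda(\dd e)\Big)^2\dd t+\Big(\int_0^T\!\!\int_\cE|u|\,N(\dd t,\dd e)\Big)^2+V(\eta)^2\Big]<\infty .
\]
The running coefficients are progressive, $h$ and $\varphi$ are $\F_T$-measurable, and $\phi,\psi$ are deterministic and Borel. We consider the linear-convex case.

\medskip\noindent\textbf{Assumption (H1).} The functions $b,\sigma,\gamma,c,g,h$ are affine in the state, mean and control variables, with uniformly bounded, possibly random, slopes. Their values at the origin are square integrable: under $\nu$ for $b,\sigma,g$, under $\mu$ for $\gamma,c$, and under $\PP$ for $h$. The functions $G,H$ are deterministic and continuous.

\medskip\noindent\textbf{Assumption (H2).} The functions $l,f,\varphi,\phi,\psi$ are jointly convex and $C^1$ in the state, mean and control variables. They grow at most quadratically and their gradients at most linearly, uniformly in $(\omega,t,e)$. Moreover $0\le\psi(t,\eta)\le C\eta^2$, and $l-\epsilon_0u^2$, $f-\epsilon_0u^2$ and $\psi-\epsilon_0\eta^2$ are convex for some $\epsilon_0>0$.

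\medskip
Apply the well-posedness and $L^2$ estimates of \cite[Lemmas 1 and 2]{CDHW} to $x-\int G\,\dd\eta$ and $y-\int H\,\dd\eta$. They show that under (H1) each admissible pair has a unique trajectory, and that
\begin{equation}\label{apriori}
E\Big[\sup_{t\le T}x_t^2+\sup_{t\le T}y_t^2+\int_0^Tz_t^2\,\dd t\Big]\le C\big(1+[u,\eta]^2\big).
\end{equation}

\noindent\textbf{Problem (OCP).} Minimize $J$ over the admissible pairs.

\medskip
Our lower bounds concern the following special case.

\medskip\noindent\textbf{Problem (T).} Given a target $\xi\in L^2$, minimize
\[
J_\xi(\eta)=E\Big[(\xi-S)^2+\sum_i\eta_i^2\Big]
\]
over the impulse controls with $V(\eta)\in L^2$.

\begin{remark}\label{rem:T}
By martingale representation, there are $x_0$, $\sigma$ and $c$, independent of the state and the control, for which \eqref{state} with $b=\gamma=0$ and $G=1$ gives $x_t=\eta_t-E[\xi|\F_t]$. Take $g=h=H=\phi=0$, $l=f=u^2$, $\varphi=x^2$, $\psi=\eta^2$ and $U=\mathbb R$. Then {\rm(H1)} and {\rm(H2)} hold, and Problem {\rm(OCP)} reduces to Problem {\rm(T)}. The target $\xi=-B_T$ corresponds to $\dd x=\dd B+\dd\eta$, $x_0=0$.
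\end{remark}

\section{Variation and the feedback form}

Let $\eta,\zeta$ be admissible for Problem (T), and let $R=\xi-S$ be the terminal error of $\eta$. By dominated convergence,
\[
J_\xi(\eta+\zeta)-J_\xi(\eta)=2\sum_iE[\zeta_i(\eta_i-E_iR)]+E\Big[\Big(\sum_i\zeta_i\Big)^2+\sum_i\zeta_i^2\Big].
\]
Hence an admissible $\eta$ is optimal if and only if
\begin{equation}\label{euler}
\eta_i=\one_{I_i}E_iR,\qquad i\ge1 .
\end{equation}
This is the impulse part of the maximum principle of \cite{CDHW}, with adjoint process $-2E[R|\F_t]$. We decouple it by a Riccati recursion.

\begin{lemma}\label{lem:ric}
There are $\F_{\tau_i}$-measurable variables $P_i\in(0,1]$ such that
\begin{equation}\label{ric}
P_i=\frac{E_iP_{i+1}}{1+E_iP_{i+1}}\ \text{ on }I_i,\qquad P_i=1\ \text{ outside }I_i .
\end{equation}
Put $\kappa_i=P_i\one_{I_i}\in[0,\frac12]$, $\pi_{i,j}=\prod_{l=i}^{j-1}(1-\kappa_l)$ and $w_i=\prod_{l\ge i}(1-\kappa_l)$. Then
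\begin{equation}\label{ids}
P_i=E_iw_i=E_i\Big[w_i^2+\sum_{j\ge i}\kappa_j^2\pi_{i,j}^2\Big],\qquad E_i\sum_{j\ge i}\frac{\kappa_j^2}{1-\kappa_j}\le1 .
\end{equation}
\end{lemma}
\begin{proof}
Set $P^m_i=1$ for $i>m$, and define $P_m^m,\dots,P_1^m$ by \eqref{ric}. Since $p\mapsto p/(1+p)$ is increasing, $P_i^m$ is nonincreasing in $m$. Its limit $P_i\in[0,1]$ solves \eqref{ric}. Checking separately on $I_j$ and on its complement, we obtain
\[
P_j=(1-\kappa_j)E_jP_{j+1}=\kappa_j^2+(1-\kappa_j)^2E_jP_{j+1},\qquad E_jP_{j+1}-P_j=\frac{\kappa_j^2}{1-\kappa_j}.
\]
Iterate these identities from $j=i$. Since $P_j=1$ for $j>n$, bounded and monotone convergence give \eqref{ids}. Finally $w_i\ge2^{-n}>0$, so $P_i>0$.
\end{proof}

Define the \emph{feedback} $\hat\eta=\hat\eta(\xi)$ recursively by
\begin{equation}\label{fb}
\hat\eta_i=\one_{I_i}E_i\big[w_i(\xi-\hat S_{i-1})\big]=\one_{I_i}E_i[w_i\xi]-\kappa_i\hat S_{i-1},\qquad \hat S_i=\sum_{j\le i}\hat\eta_j .
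\end{equation}
For every schedule, each map $\xi\mapsto\hat\eta_i$ is linear and bounded on every $L^p$, $p\ge2$.

\begin{lemma}\label{lem:fb}
An impulse control satisfying \eqref{euler} and $\sup_j|S_j|\in L^2$ equals $\hat\eta(\xi)$. Problem {\rm(T)} has an optimal control if and only if $V(\hat\eta(\xi))\in L^2$, and in that case the optimal control is $\hat\eta(\xi)$.
\end{lemma}
\begin{proof}
Assume \eqref{euler}. For $j\ge i$ we have $E_jw_i=\pi_{i,j}P_j$, and therefore
\[
E_i[w_i\eta_j]=E_i[\pi_{i,j}\kappa_jR]=E_i[(\pi_{i,j}-\pi_{i,j+1})R].
\]
Sum over $j\ge i$, using $\sup_j|S_j|$ for domination. This gives $E_i[w_i(S-S_{i-1})]=E_i[(1-w_i)R]$, that is, $E_i[w_i(\xi-S_{i-1})]=E_iR$. So $\eta$ satisfies \eqref{fb}.

It remains to show that an admissible feedback satisfies \eqref{euler}. Put $\rho_i=E_i[w_i(\xi-\hat S_{i-1})]$. Then
\[
(1-\kappa_i)E_i\rho_{i+1}=E_i[w_i(\xi-\hat S_i)]=\rho_i-P_i\hat\eta_i=(1-\kappa_i)\rho_i ,
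\]
so $\rho$ is a martingale. Thus $\rho_i=E_i[w_m(\xi-\hat S_{m-1})]$ for $m\ge i$. If $V(\hat\eta)\in L^2$, letting $m\to\infty$ gives $\rho_i=E_iR$, which is \eqref{euler}.
\end{proof}

\section{The lower bound and the existence theorem}

We measure the worst-case total variation of the feedback by
\[
\Gamma=\sup\big\{E[V(\hat\eta(\xi))^2]:\ \|\xi\|_2\le1\big\}\in[0,\infty].
\]
We compare $\Gamma$ with $K$ through the expected sum of the remaining gains,
\[
L=\sup_{i\ge1}\Big\|E_i\sum_{j\ge i}\kappa_j\Big\|_\infty .
\]

\begin{lemma}\label{lem:KL}
$K\le Le^{L+1/2}$.
\end{lemma}
\begin{proof}
Assume $L<\infty$. For $0\le\kappa<1$ we have $-\log(1-\kappa)\le\kappa+\frac{\kappa^2}{2(1-\kappa)}$. Jensen's inequality and \eqref{ids} give
\[
P_j=E_jw_j\ge\exp(E_j\log w_j)\ge e^{-L-1/2}.
\]
Hence $\one_{I_j}\le e^{L+1/2}\kappa_j$. Sum over $j\ge i$ and apply $E_i$.
\end{proof}

The next lemma is the main step. We construct a target which, after each impulse, moves so that it is again at distance one from the state. The moves are almost unpredictable, even under the weights $w_j$. The controller therefore keeps following the target, with impulses of size about $\kappa_j$, while the $j$th move adds at most about $2\kappa_j$ to the variance of the target.

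\begin{lemma}\label{lem:LG}
$L\le2\Gamma+\frac12$.
\end{lemma}
\begin{proof}
Assume $\Gamma<\infty$. Fix $m\ge i\ge1$ and $A\in\F_{\tau_i}$ with $A\subset I_i$ and $\PP(A)>0$. Put $\ell=E[\sum_{j=i}^m\kappa_j\,|\,A]$. It suffices to prove
\begin{equation}\label{quad}
\ell^2\le\Gamma(1+2\ell).
\end{equation}
Indeed, this gives $\ell\le\Gamma+\sqrt{\Gamma^2+\Gamma}\le2\Gamma+\frac12$ for all $m$, $i$ and $A$, and $\sum_{j\ge i}\kappa_j=0$ outside $I_i$. Fix $\varepsilon\in(0,1)$. The constants in $O(\varepsilon)$ below depend only on $m$.

\emph{Step 1: the target.} If $i=1$, put $s_i=\one_A$. If $i\ge2$, Lemma \ref{lem:coin} with $a=0$ gives an $\F_{\tau_i}$-measurable sign $\chi_{i-1}$ with $\|E_{i-1}[w_{i-1}\one_A\chi_{i-1}]\|_2\le\varepsilon$, and we put $s_i=\one_A\chi_{i-1}$. In both cases put $\Delta_{i-1}=s_i$.

For $i\le j<m$, apply Lemma \ref{lem:coin} with $a=a_j:=1-\kappa_j$, $W_1=\one_{I_{j+1}}$ and $W_2=w_j\one_{I_{j+1}}$. Call the resulting sign $\chi_j$, and put
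\[
s_{j+1}=s_j\chi_j,\qquad \Delta_j=\one_{I_{j+1}}s_j(\chi_j-a_j).
\]
Each $s_j$ is $\F_{\tau_j}$-measurable, with $|s_j|=\one_A$. Consequently
\begin{equation}\label{small}
\|E_j\Delta_j\|_2\le\varepsilon\quad(i\le j<m),\qquad \|E_j[w_j\Delta_j]\|_2\le\varepsilon\quad(\max(1,i-1)\le j<m).
\end{equation}
For $1\le j\le m$ define $\xi_j=\sum_{l=i-1}^{j-1}\Delta_l$, so that $\xi_j=0$ for $j<i$. Let $\xi=\xi_m$. The variable $\Delta_l$ is bounded by $2$, is $\F_{\tau_{l+1}}$-measurable, and vanishes outside $I_{l+1}$. Hence $\xi_j$ is $\F_{\tau_j}$-measurable and $\xi\in L^\infty(\F_T)$.

\emph{Step 2: the size of the target.} We have $(\chi_j-a_j)^2=1-a_j^2-2a_j(\chi_j-a_j)$ and $1-a_j^2\le2\kappa_j$. Thus $E\Delta_j^2\le2E[\one_A\kappa_j]+2\varepsilon$ for $i\le j<m$. Also $E[\xi_j\Delta_j]=O(\varepsilon)$ by \eqref{small}. Expanding $\xi_{j+1}^2=(\xi_j+\Delta_j)^2$ and summing, we obtain
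\begin{equation}\label{size}
E\xi^2\le\PP(A)(1+2\ell)+O(\varepsilon).
\end{equation}

\emph{Step 3: the response.} Put $\tilde\eta_j=0$ for $j<i$ and $\tilde\eta_j=\kappa_js_j$ for $i\le j\le m$, with partial sums $\tilde S_j$. We claim that $\xi_j-\tilde S_{j-1}=s_j$ on $I_j$ for $i\le j\le m$. This holds for $j=i$. If it holds for some $j<m$, then on $I_{j+1}$
\[
\xi_{j+1}-\tilde S_j=s_j+s_j(\chi_j-1+\kappa_j)-\kappa_js_j=s_{j+1}.
\]
It follows that $\tilde\eta_j=\kappa_j(\xi_j-\tilde S_{j-1})$ for all $j\le m$. On the other hand, \eqref{fb} reads
\[
\hat\eta_j=\kappa_j(\xi_j-\hat S_{j-1})+\one_{I_j}E_j[w_j(\xi-\xi_j)].
\]
The difference $\xi-\xi_j$ is a sum of at most $m$ terms $\Delta_l$, all with $l\ge j$. For each of them, $E_j[w_j\Delta_l]=E_j[\pi_{j,l}E_l[w_l\Delta_l]]$ has $L^2$ norm at most $\varepsilon$, by \eqref{small}. Induction on $j$ now gives $\|\hat\eta_j-\tilde\eta_j\|_2=O(\varepsilon)$ for $j\le m$. Therefore
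\[
\|V(\hat\eta(\xi))\|_2\ge\Big\|\one_A\sum_{j=i}^m\kappa_j\Big\|_2-O(\varepsilon)\ge\ell\,\PP(A)^{1/2}-O(\varepsilon).
\]
Combine this with \eqref{size} and the definition of $\Gamma$, and let $\varepsilon\to0$. This proves \eqref{quad}.
\end{proof}

We can now state the two main theorems.

\begin{theorem}\label{thm:lower}
For every schedule,
\[
\Gamma\le K\le\big(2\Gamma+\tfrac12\big)e^{2\Gamma+1}.
\]
In particular, $\Gamma=\infty$ if and only if $K=\infty$. If $e\le K<\infty$, then
\[
\Gamma\ge\tfrac12(\log K-\log\log K-1).
\]
\end{theorem}
\begin{proof}
Lemmas \ref{lem:KL} and \ref{lem:LG} give the upper bound on $K$. The logarithmic bound is immediate if $2\Gamma+\frac12\ge\log K$, and otherwise it follows from $K\le e^{2\Gamma+1}\log K$.

To prove $\Gamma\le K$, let $K<\infty$. By Proposition \ref{prop:emb}, the admissible impulse controls form a Hilbert space with squared norm $E\sum_i\eta_i^2$. On this space $J_\xi$ is continuous and strongly convex. It therefore has a minimizer, which is $\hat\eta$ by Lemma \ref{lem:fb}. By \eqref{euler} and $R+S=\xi$,
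\[
E\sum_i\hat\eta_i^2=E[RS]\le\tfrac14E\xi^2 .
\]
Proposition \ref{prop:emb} then gives $E[V(\hat\eta)^2]\le K\,E\xi^2$.
\end{proof}

\begin{theorem}\label{thm:exist}
For a given schedule the following are equivalent.
\begin{itemize}
\item[\rm(a)] $K<\infty$.
\item[\rm(b)] Problem {\rm(OCP)} has an optimal control for all data satisfying {\rm(H1)} and {\rm(H2)}.
\item[\rm(c)] Problem {\rm(T)} has an optimal control for every $\xi\in L^2$.
\end{itemize}
If $K<\infty$, the optimal control in {\rm(b)} is unique up to null sets. If $K=\infty$, the targets for which Problem {\rm(T)} has an optimal control form a meagre subset of $L^2$. For all other targets, the impulse condition \eqref{euler} has no admissible solution.
\end{theorem}
\begin{proof}
Assume (a). Let $\mathbb H$ be the Hilbert space of pairs consisting of a real progressive $u$ and an impulse control $\eta$, with squared norm
\[
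\int u^2\,\dd(\mu+\nu)+E\sum_i\eta_i^2<\infty .
\]
Proposition \ref{prop:emb} and \eqref{poisson} give $[u,\eta]\le C\|(u,\eta)\|_{\mathbb H}$. So the pairs in $\mathbb H$ with $u\in U$ are admissible, and they form a nonempty closed convex set. An admissible pair outside $\mathbb H$ must have $\int u^2\dd\nu=\infty$. Its cost is $+\infty$, because (H2) implies $l\ge\epsilon_0u^2-C(1+|\Lambda|+|E\Lambda|+|u|)$.

The trajectory is affine in $(u,\eta)$, so $J$ is strongly convex on $\mathbb H$. Since $\Lambda_{t-}$ is predictable, $\int|\Lambda_{t-}|^2\dd\mu=\int|\Lambda_t|^2\dd\nu$. By \eqref{apriori} and the growth conditions, $J$ is bounded on bounded subsets of $\mathbb H$. Being convex, it is therefore continuous. Hence it has a unique minimizer on the closed convex set above, which proves (b).

Remark \ref{rem:T} shows that (b) implies (c).

Finally, let $K=\infty$, so that $\Gamma=\infty$ by Theorem \ref{thm:lower}. The continuous seminorms $\xi\mapsto\|\sum_{i\le m}|\hat\eta_i(\xi)|\|_2$, $m\ge1$, are then not uniformly bounded on the unit ball of $L^2$. By the Banach--Steinhaus theorem, their supremum $\|V(\hat\eta(\xi))\|_2$ is finite only on a meagre set. Lemma \ref{lem:fb} gives the last assertions, and in particular (c) fails.
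\end{proof}

\begin{remark}
The first LQ example of \cite[Section 6]{CDHW} satisfies {\rm(H1)} and {\rm(H2)}, so it is solvable when $K<\infty$. It does need some condition on the schedule. In its notation, take $x_0=M=1$, $H\equiv1$, and all other coefficient functions zero. The part of the cost that depends on $\eta$ is $\frac12y_0^2+\frac12E\sum_i\eta_i^2$, where $y_0=1-E[S]$. Stationarity means $\eta_i=y_0\one_{I_i}$, which forces $y_0\neq0$. Thus an optimal control exists exactly when $E[n^2]<\infty$. This does not affect the necessary conditions of \cite{CDHW}, which assume that an optimal control is given.
\end{remark}

\section{Application in LQ case}

We give two examples, which show that both bounds of Theorem \ref{thm:lower} are sharp in the sense stated in the introduction. We then use the second example to find the moment thresholds. In the first example the controller knows how many impulses remain.

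\begin{proposition}\label{prop:det}
A schedule of $n\ge1$ deterministic times has $K=n$ and $\Gamma\le\frac12\log n+\frac14$.
\end{proposition}
\begin{proof}
Clearly $K=n$. By \eqref{euler}, $\hat\eta_1,\dots,\hat\eta_n$ is a martingale. With $\hat\eta_0=0$,
\[
E_n\xi=\hat\eta_n+\sum_{i=1}^n\hat\eta_i=\sum_{i=1}^n(n-i+2)(\hat\eta_i-\hat\eta_{i-1}).
\]
Put $v_i=\|\hat\eta_i\|_2$. Orthogonality and summation by parts give
\[
E\xi^2\ge\sum_{i=1}^n(n-i+2)^2(v_i^2-v_{i-1}^2)=4v_n^2+\sum_{i=1}^{n-1}\big(2(n-i)+3\big)v_i^2 .
\]
By the Cauchy--Schwarz inequality,
\[
E[V^2]\le\Big(\sum_iv_i\Big)^2\le\Big(\frac14+\sum_{j=2}^n\frac1{2j+1}\Big)E\xi^2\le\Big(\frac14+\frac12\log n\Big)E\xi^2 .\qedhere
\]
\end{proof}

In the second example the schedule may break off at any step. After a break, one more impulse is granted if a later Brownian increment has a prescribed sign. That sign depends on the time of the break and alternates, which makes the controller oscillate.

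Fix an integer $k\ge4$, and put
\[
m=4k^2,\qquad \delta=\frac4{(k-1)(3k-4)}\le\frac8{3k^2},\qquad Z=B_T-B_{T/2}.
\]
Choose times $T/4=t_1<\dots<t_{m+k-1}\le T/2$. For $i\le m$, let $C_i$ be an event of probability $\delta$ determined by $|B_{t_{i+1}}-B_{t_i}|$. Let $\varrho$ be the first $i\le m$ for which $C_i$ occurs, with $\varrho=\infty$ if there is none. Split $\{1,\dots,m\}$ into $k$ consecutive blocks of length $4k$, and put $s_i=(-1)^j$ on the $j$th block. The schedule $\tau^{(k)}$ consists of
\begin{itemize}
\item the times $t_1,\dots,t_{m+k-1}$, if $\varrho=\infty$;
\item the times $t_1,\dots,t_\varrho$ and $T$, if $\varrho\le m$ and $s_\varrho Z>0$;
\item the times $t_1,\dots,t_\varrho$, otherwise.
\end{itemize}
Whether a time is used is known at that time, so this is a schedule. It satisfies $n\le5k^2$, hence $K\le5k^2$, and
\[
\PP(\varrho=\infty)=(1-\delta)^m\ge\exp\Big(-\frac{m\delta}{1-\delta}\Big)\ge e^{-13}.
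\]

\begin{proposition}\label{prop:alt}
There is an absolute constant $c_0>0$ such that, for the schedule $\tau^{(k)}$ and every event $D\in\sigma(|B_{T/4}|)$,
\[
E\big[\one_DV(\hat\eta(-\operatorname{sgn}Z))^2\big]\ge c_0k^2\,\PP(D),\qquad E\big[\one_DV(\hat\eta(-B_T))^2\big]\ge c_0Tk^2\,\PP(D).
\]
In particular $\Gamma\ge c_0k^2\ge c_0K/5$. Moreover, the target $\xi=\one_{\{\varrho\le2k\}}$ has $E\xi^2\le6/k$, and its feedback satisfies $\hat S_k\ge\frac14$ on $\{\varrho=\infty\}$.
\end{proposition}
\begin{proof}
\emph{Step 1: the gains.} On $\{\varrho=\infty\}$, exactly $k-1$ impulses follow the $m$th, so $P_{m+1}=w_{m+1}=1/k$. On $\{\varrho=i\}$ we have
\[
P_{i+1}=w_{i+1}=1-\tfrac12\one_{\{s_iZ>0\}},
\]
which has mean $\frac34$. The choice of $\delta$ gives $\frac{1-\delta}k+\frac{3\delta}4=\frac1{k-1}$. Backward induction in \eqref{ric} therefore shows that $\kappa_i=1/k$ on $\{\varrho\ge i\}$, for $i\le m$.

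\emph{Step 2: the feedback.} Let $\xi\in L^2$ be a function of $(\varrho,Z)$. For $i\le m+1$, the variable $kE_i[w_i\xi]$ equals a constant $\theta_i$ on $\{\varrho\ge i\}$. Put
\[
\beta=\tfrac34(k-1)\delta=\frac3{3k-4}\in\Big[\frac1k,1\Big),\qquad \bar\xi_i=\tfrac43E[w_{i+1}\xi\,|\,\varrho=i].
\]
Conditioning on whether $C_i$ occurs gives
\begin{equation}\label{theta}
\theta_i=\beta\bar\xi_i+(1-\beta)\theta_{i+1},\qquad\theta_{m+1}=E[\xi\,|\,\varrho=\infty].
\end{equation}
By \eqref{fb}, for $i\le m$ the sum $\hat S_i$ equals, on $\{\varrho\ge i\}$, the constant $Y_i$ defined by
\begin{equation}\label{Y}
Y_i=(1-\tfrac1k)Y_{i-1}+\tfrac1k\theta_i,\qquad Y_0=0 .
\end{equation}

\emph{Step 3: oscillation.} Let $\xi=-\zeta$, where $\zeta=Z$ or $\zeta=\operatorname{sgn}Z$. Then $\theta_{m+1}=0$ and $\bar\xi_i=\alpha s_i$, with $\alpha=E|\zeta|/3$. Hence $|\theta_i|\le\alpha$ and $|Y_i|\le\alpha$.

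Consider a block with sign $s$. For $i$ in its first half, \eqref{theta} gives
\[
s\theta_i\ge\alpha\big(1-2(1-\beta)^{2k}\big)\ge\alpha(1-2e^{-2}).
\]
At the last index $i$ of the first half, \eqref{Y} then gives
\[
sY_i\ge\alpha(1-2e^{-2})-2\alpha(1-\tfrac1k)^{2k}\ge\alpha(1-4e^{-2})\ge\alpha/3 .
\]
The signs of the $k$ blocks alternate, so
\begin{equation}\label{osc}
\sum_{i\le m}|Y_i-Y_{i-1}|\ge k\alpha/3 .
\end{equation}
The event $D'=D\cap\{\varrho=\infty\}$ has probability at least $e^{-13}\PP(D)$, by independence. For $\zeta=\operatorname{sgn}Z$, inequality \eqref{osc} proves the first bound.

Now let $\xi=-B_T=-B_{T/2}-Z$, and take $\theta_i,Y_i$ for $\zeta=Z$, so that $\alpha=\frac13\sqrt{T/\pi}$. Reversing the Brownian increments on $[t_i,T/2]$ does not change $w_i$. Hence $E_i[w_iB_{T/2}]=B_{t_i}/k$ on $\{\varrho\ge i\}$, and on that event
\[
\hat S_i=(1-\tfrac1k)\hat S_{i-1}+\tfrac1k(\theta_i-B_{t_i}).
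\]
We may assume $\PP(D)>0$. The event $D'$ is invariant under $B\mapsto-B$, so $E[B_{t_i}|D']=0$ and $E[\hat S_i|D']=Y_i$. By \eqref{osc}, $E[V|D']\ge k\alpha/3$. Jensen's inequality gives the second bound.

\emph{Step 4: the last assertion.} For $\xi=\one_{\{\varrho\le2k\}}$ we have $E\xi^2\le2k\delta\le6/k$ and $\bar\xi_i=\one_{\{i\le2k\}}$. By \eqref{theta}, $\theta_i\ge1-(1-\beta)^k\ge\frac12$ for $i\le k$. By \eqref{Y}, $Y_k\ge\frac12(1-(1-\frac1k)^k)\ge\frac14$.
\end{proof}

For targets with more integrability, a moment of $n$ can replace the Carleson condition. The second example shows exactly which moment is needed. In the statement below, $\bar n$ can have any prescribed law on the positive integers.

\begin{theorem}\label{thm:mom}
Let $2<p\le\infty$ and $r=p/(p-2)$, with $r=1$ if $p=\infty$.

{\rm(i)} There is a constant $C_p$ such that, for every schedule and every $\xi\in L^p$,
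\[
E[V(\hat\eta(\xi))^2]\le C_p\|n\|_r\|\xi\|_p^2,\qquad E[V(\hat\eta(-B_T))^2]\le32T(1+E[n]).
\]
In each case Problem {\rm(T)} has an optimal control when the right-hand side is finite.

{\rm(ii)} Let $\bar n$ be a measurable function of $|B_{T/4}|$ with values in the positive integers. There is a schedule with $n\le\bar n$ for which the following hold.
\begin{itemize}
\item[\rm(a)] If $E[\bar n^r]=\infty$, Problem {\rm(T)} has no optimal control for some $\xi\in L^p$.
\item[\rm(b)] If $E[\bar n]=\infty$, Problem {\rm(T)} has no optimal control for $\xi=-B_T$.
\item[\rm(c)] If $\bar n$ is not essentially bounded, there is $\xi\in L^2$ for which $J_\xi$ has no minimizer, either in the class \eqref{adm} or in the larger class defined by $E[\sup_tx_t^2+\sum_i\eta_i^2]<\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) \emph{Reduction to bounded $n$.} Keep only the first $m$ times of the schedule. The corresponding Riccati solution is the sequence $P^m$ in the proof of Lemma \ref{lem:ric}. Since $P_i^m\to P_i$ and $n<\infty$, the weights converge a.s.\ to $w_i$. By induction in \eqref{fb}, each impulse of the truncated feedback converges in $L^2$ to $\hat\eta_i$. By Fatou's lemma it suffices to prove the estimates for bounded $n$.

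In that case $\hat\eta$ is optimal. From index $i$ on, we may replace it by other square-integrable impulses $\zeta_j$ on any event of $\F_{\tau_i}$. Hence
\begin{equation}\label{bellman}
E_i\sum_{j\ge i}\hat\eta_j^2\le E_i\Big[\Big(\xi-\hat S_{i-1}-\sum_{j\ge i}\zeta_j\Big)^2+\sum_{j\ge i}\zeta_j^2\Big].
\end{equation}
Let $V_j$ and $V$ refer to $\hat\eta$, and put $X=E\sum_jV_j^2\hat\eta_j^2$. This is finite when $\xi\in L^4$. From $V^2\le2\sum_{j\le n}V_j|\hat\eta_j|$ and summation by parts,
\begin{equation}\label{X}
E[V^2]\le2\sqrt{E[n]\,X},\qquad X=E\sum_i(V_i^2-V_{i-1}^2)\,E_i\sum_{j\ge i}\hat\eta_j^2 .
\end{equation}

\emph{Bounded targets.} By \eqref{fb}, $|\hat S_i|\le(1-\kappa_i)|\hat S_{i-1}|+\kappa_i\|\xi\|_\infty$, so $|\hat S_i|\le\|\xi\|_\infty$. Taking $\zeta=0$ in \eqref{bellman}, we obtain
\begin{equation}\label{bmo}
E_i\sum_{j\ge i}\hat\eta_j^2\le4\|\xi\|_\infty^2 .
\end{equation}
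Then \eqref{X} gives $X\le4\|\xi\|_\infty^2E[V^2]$, and hence $E[V^2]\le16E[n]\,\|\xi\|_\infty^2$.

\emph{Targets in $L^p$, $p<\infty$.} Appendix B shows that $Q=(\sum_j\hat\eta_j^2)^{1/2}$ satisfies $\|Q\|_p^2\le C_p\|\xi\|_p^2$. Since $V^2\le nQ^2$, H\"older's inequality gives the claim.

\emph{The Brownian target.} Here $x_t=B_t+\hat\eta_t$, and all moments of $\sup_t|x_t|$ are finite. Let $d_i=B_{\tau_i}+\hat S_{i-1}$ be the state just before the $i$th impulse. On $I_i$, \eqref{fb} gives
\[
x_{\tau_i}=(1-\kappa_i)d_i+\kappa_ib_i,\qquad b_i=-\frac{E_i[w_i(B_T-B_{\tau_i})]}{E_iw_i}.
\]
For $q=2,4$, Jensen's inequality and $w_i\le1$ give $\kappa_ib_i^q\le E_i(B_T-B_{\tau_i})^q$. By convexity, on $I_i$,
\[
x_{\tau_i}^2-d_i^2\le T,\qquad x_{\tau_i}^4-d_i^4\le3T^2-\kappa_id_i^4 .
\]
It\^o's formula for $x^2$ gives $E[x_t^2]\le T(1+E[n])$. It\^o's formula for $x^4$ then gives
\begin{equation}\label{four}
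E\sum_i\kappa_id_i^4\le6\int_0^TE[x_t^2]\,\dd t+3T^2E[n]\le9T^2(1+E[n]).
\end{equation}
In \eqref{bellman} take $\zeta_j=-\kappa_j\pi_{i,j}d_i$. On $I_i$ the resulting terminal state is $w_id_i+B_T-B_{\tau_i}$. By \eqref{ids},
\[
E_i\sum_{j\ge i}\hat\eta_j^2\le2T+2\kappa_id_i^2 .
\]
Insert this in \eqref{X}. Using $V_i^2-V_{i-1}^2\le2V_i|\hat\eta_i|$, the Cauchy--Schwarz inequality and \eqref{four}, we obtain
\[
X\le2T\,E[V^2]+4E\sum_iV_i|\hat\eta_i|\kappa_id_i^2\le4T\sqrt{E[n]\,X}+12T\sqrt{(1+E[n])X}.
\]
Thus $\sqrt X\le16T\sqrt{1+E[n]}$, and \eqref{X} gives $E[V^2]\le32T(1+E[n])$. In all cases, existence follows from Lemma \ref{lem:fb}.

(ii) Put $\bar k=\lfloor\sqrt{\bar n/5}\rfloor$. On $\{\bar k=k\}$, $k\ge4$, use the schedule $\tau^{(k)}$. On $\{\bar k<4\}$ use no impulses. This is a schedule with $n\le\bar n$. The events $\{\bar n=j\}$ belong to $\F_{\tau_1}$, so \eqref{ric} and \eqref{fb} can be solved on each of them separately, and Proposition \ref{prop:alt} applies on each one with $\bar k\ge4$. Note that $\bar k^2\ge\bar n/20$ if $\bar k\ge4$, and that $\bar n<80$ otherwise.

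For (a), the exponents $r$ and $p/2$ are conjugate. By the converse of H\"older's inequality, there is a function $a\ge0$ of $\bar n$ with $a\in L^p$ and $E[a^2\bar n]=\infty$. The target $\xi=-a\operatorname{sgn}Z$ is in $L^p$, and its feedback satisfies
\[
E[V^2]\ge c_0E\big[a^2\bar k^2\one_{\{\bar k\ge4\}}\big]=\infty .
\]
For (b), in the same way, $E[V^2]\ge c_0T\,E[\bar k^2\one_{\{\bar k\ge4\}}]=\infty$. Lemma \ref{lem:fb} gives both conclusions.

For (c), since $\bar k$ is unbounded, there is a function $a\ge0$ of $\bar k$, vanishing for $\bar k<4$, with $E[a^2]=\infty$ and $E[a^2/(1+\bar k)]<\infty$. Put $\xi=a\one_{\{\varrho\le2\bar k\}}$. The last assertion of Proposition \ref{prop:alt} and the independence of Brownian increments give
\[
\xi\in L^2,\qquad E\big[\sup_j\hat S_j^2\big]\ge\tfrac1{16}e^{-13}E[a^2]=\infty .
\]
A minimizer in either class would satisfy \eqref{euler}, because one impulse can be varied at a time. It would also satisfy $\sup_j|S_j|\in L^2$, by Doob's inequality and $x_t=\eta_t-E[\xi|\F_t]$. By Lemma \ref{lem:fb} it would equal $\hat\eta(\xi)$, which is a contradiction.
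\end{proof}

\section{Conclusion}

For strictly increasing impulse times, the Carleson condition is exactly what makes all the linear-convex problems of Section 3 solvable in the admissible class of \cite{CDHW}. The Poisson jump times always satisfy it, while a prescribed impulse schedule need not. In the tracking problem, the worst-case second moment of the optimal total variation lies between $(\frac12-o(1))\log K$ and $K$. Deterministic schedules attain the lower bound asymptotically, and schedules that may break off attain the order of the upper bound. We have not decided whether the term $\log\log K$ in Theorem \ref{thm:lower} can be removed, and the thresholds of Theorem \ref{thm:mom} are proved only for the tracking problem.

\appendix

\section{Proof of Lemma \ref{lem:coin}}

\begin{proof}
Let $\Phi$ be the standard normal distribution function. For $t>0$, put
\[
\tilde\chi_t=1\quad\text{if }\ \Phi\Big(\frac{B_{\tau_j+t}-B_{\tau_j}}{\sqrt t}\Big)\le\frac{1+a}2,\qquad\tilde\chi_t=-1\quad\text{otherwise}.
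\]
This variable is $\F_{\tau_j+t}$-measurable, and $E_j\tilde\chi_t=a$ by the strong Markov property. Hence, for bounded $W$,
\[
E_j[W(\tilde\chi_t-a)]=E_j\big[\big(E[W|\F_{\tau_j+t}]-E_jW\big)(\tilde\chi_t-a)\big].
\]
By right-continuity of the filtration, the right-hand side tends to $0$ in $L^2$ as $t\downarrow0$.

Put $\chi_t=\tilde\chi_t$ on $\{\tau_j+t\le\tau_{j+1}\}$, and $\chi_t=1$ elsewhere. Then $\chi_t$ is $\F_{\tau_{j+1}}$-measurable. Since $\tau_j<\tau_{j+1}$, we have $\|\chi_t-\tilde\chi_t\|_2\to0$. So $\chi=\chi_t$ has the required properties for small $t$.
\end{proof}

\section{The $L^p$ estimate}

Let $n$ be bounded, $2<p<\infty$ and $\xi\in L^p$. We show that $Q(\xi)=(\sum_j\hat\eta_j(\xi)^2)^{1/2}$ satisfies $\|Q(\xi)\|_p^2\le C_p\|\xi\|_p^2$, with $C_p$ independent of the schedule.

\begin{proof}
By \eqref{fb}, $Q=Q(\xi)$ belongs to $L^p$. Comparison with the zero control shows that $\|Q(\xi'')\|_2\le\|\xi''\|_2$ for every $\xi''\in L^2$.

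Fix $s,\delta>0$, and split $\xi=\xi'+\xi''$ with $\xi'=\xi\one_{\{|\xi|\le\delta s\}}$. Let $\iota$ be the first index $i$ with $\sum_{j\le i}\hat\eta_j(\xi)^2>s^2$. Then $\{\iota=i\}\in\F_{\tau_i}$ and $\{\iota<\infty\}=\{Q>s\}$.

On $\{Q>3s\}$ we have $\sum_{j\ge\iota}\hat\eta_j(\xi)^2>4s^2$. By linearity, on this event either $\sum_{j\ge\iota}\hat\eta_j(\xi')^2>s^2$ or $Q(\xi'')>s$. Apply \eqref{bmo} to $\xi'$ on each event $\{\iota=i\}$, and apply the $L^2$ bound to $\xi''$. Markov's inequality gives
\[
\PP(Q>3s)\le4\delta^2\,\PP(Q>s)+s^{-2}E\big[\xi^2\one_{\{|\xi|>\delta s\}}\big].
\]
Multiplying by $ps^{p-1}$ and integrating over $s>0$, we obtain
\[
3^{-p}E[Q^p]\le4\delta^2E[Q^p]+\frac p{p-2}\,\delta^{2-p}E|\xi|^p .
\]
The choice $8\delta^2=3^{-p}$ completes the proof.
\end{proof}

\end{document}
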